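\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\calF}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\Large
A Short Proof of the Dual Cone Criterion for the Skorokhod Reflection Problem with Jumps

\vspace{1em}
\normalsize
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Baker and Chatterjee studied jump processes reflected in the orthant, with a non-negative interaction matrix of arbitrary spectral radius. They showed that a solution with finite left limits at a finite time extends to that time exactly when the shocked state lies in a certain dual cone, and that the reflection term then has a unique minimal jump. We give a self-contained proof by one induction on the dimension: solve for the reflection of a coordinate in deficit, and substitute it into the other coordinates. This step is the classical pivot of Chandrasekaran. With the cone condition as the induction hypothesis, it yields the criterion and the minimal jump together, without Farkas's lemma, an optimization problem, or a fixed point argument.
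\end{abstract}

\section{Introduction}

Let $(\Omega,\calF,(\calF_t)_{t\ge0-},\mathbb{P})$ be a filtered probability space under the usual hypotheses. Processes are c\`adl\`ag and indexed by $\{0-\}\cup[0,\infty)$, so that the jump $\Delta A_t=A_t-A_{t-}$ makes sense at $t=0$ as well. Inequalities between vectors are read coordinatewise, and $(a)_-=\max(0,-a)$. Baker and Chatterjee \cite{BC25} study the system
\begin{align}
X_t^i&=X_{0-}^i+c_it-Z_t^i+L_t^i-\sum_{j\neq i}q_{ij}L_t^j, &&1\le i\le n,\label{eq:ps}\\
L_t^i&=\sup_{s\le t}\bigg(X_{0-}^i+c_is-Z_s^i-\sum_{j\neq i}q_{ij}L_s^j\bigg)_-, &&1\le i\le n.\label{eq:L}
\end{align}
The data are an $\calF_{0-}$-measurable initial state $X_{0-}\ge0$, a drift $c\ge0$, a non-negative matrix $Q=(q_{ij})$ with zero diagonal, and an adapted pure jump process $Z$ which jumps finitely often on bounded intervals. We take $Z_{0-}=L_{0-}=0$. A solution on a time interval is a pair $(X,L)$ satisfying both equations there.\footnote{The drift inside the supremum is printed as $c_it$ in \cite{BC25}. We read it as $c_is$, in agreement with the one-dimensional Skorokhod map used throughout that paper.} For any solution, $X$ is non-negative and $L$ is non-negative and non-decreasing.

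\medskip

In the reinsurance model of \cite{BC25}, $X^i$ is the reserve of firm $i$ and $Z^i$ records its claims. The support it has received is $L^i$, and each unit of support for firm $j$ costs firm $i$ the amount $q_{ij}$. The main theorem of \cite{BC25} identifies the shocks that the firms can survive, and shows that there is a cheapest way to survive each of them.

\medskip

Our proof of that theorem has a simple reading in these terms. A firm in deficit must be supported, and should receive just enough to end at zero. This fixes its support as a function of the support given to the others, so the firm can be removed from the network. What remains is a problem of the same kind with one firm fewer. The complete argument is in Sections \ref{sec:lemma} and \ref{sec:proof} and invokes no outside result. Section \ref{sec:compare} describes what it borrows from earlier work and what it saves.

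\section{Main Result}

If $Q$ has spectral radius below one, the reflection problem is solvable for all time; see \cite{HR81} for continuous inputs and \cite{Rei84} for inputs with jumps. Otherwise solutions may break down. The breakdown was characterized in \cite{BHJ25} for Brownian inputs, and in \cite[Theorem 1]{BC25} for the system above. To state the latter result, put
\begin{align*}
C&=\{u\in\R^n_+:u^\top(I-Q)\le0\},\\
C^*&=\{y\in\R^n:u^\top y\ge0\text{ for all }u\in C\},\\
F(y)&=\{z\in\R^n_+:y+(I-Q)z\ge0\}.
\end{align*}
The statement is pathwise. As in \cite{BC25}, it refers to $X_{\tau-}$ and $L_{\tau-}$, so it presupposes that these limits exist in $\R^n$.

\begin{theorem}[Baker--Chatterjee]\label{thm}
Let $(X,L)$ solve \eqref{eq:ps}--\eqref{eq:L} on $[0,\tau)$, with finite left limits at $\tau<\infty$, and let $y=X_{\tau-}-\Delta Z_\tau$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
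\item $(X,L)$ extends to a solution on $[0,\tau]$;
\item $F(y)$ is non-empty;
\item $y\in C^*$.
\end{enumerate}
When they hold, $F(y)$ has a least element $\ell(y)$. The jump $\Delta L_\tau=\ell(y)$ gives an extension, and every extension has $\Delta L_\tau\ge\ell(y)$. In particular, $\ell(y)$ is the unique minimal jump.
\end{theorem}

We have included (ii) because it leads quickly to the global statement, \cite[Corollary 1]{BC25}.

\begin{corollary}\label{coro}
For data as in the introduction, there are a unique stopping time $\tau^*$ and a unique adapted solution $(X,L)$ on $[0,\tau^*)$ with the following property. Every solution $(\wt X,\wt L)$ on an interval $[0,\wt\tau)$ with the same data satisfies $\wt\tau\le\tau^*$, and $\wt L\ge L$ on $[0,\wt\tau)$.
\end{corollary}

\begin{remark}\label{rem}
Every $y\in\R^n$ can occur in Theorem \ref{thm} (take $\tau=0$), so $\ell$ is defined on all of $C^*$. It is a Borel map: for $a\in\R^n_+$, the set
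\[
\{y\in C^*:\ell(y)\le a\}=\R^n_+-(I-Q)\{z:0\le z\le a\}
\]
is the sum of a closed set and a compact set, hence closed. Thus the minimal extension of an adapted solution at a stopping time is again adapted.
\end{remark}

\begin{proof}[Proof of Corollary \ref{coro}]
Let $\tau_1<\tau_2<\cdots$ be the jump times of $Z$. Start $L$ at zero and hold it constant between these times. This respects \eqref{eq:L} because $c\ge0$. At $\tau_k$, put $y_k=X_{\tau_k-}-\Delta Z_{\tau_k}$. If $y_k\in C^*$, set $\Delta L_{\tau_k}=\ell(y_k)$; otherwise stop and set $\tau^*=\tau_k$. If we never stop, set $\tau^*=\infty$. By Theorem \ref{thm} and Remark \ref{rem}, $\tau^*$ is a stopping time and $(X,L)$ is an adapted solution on $[0,\tau^*)$.

We claim that $\tau_k<\wt\tau$ implies $\tau_k<\tau^*$ and $L_{\tau_k}\le\wt L_{\tau_k}$. Assume this for smaller indices. Then $L$ is defined before $\tau_k$, and $z=\wt L_{\tau_k}-L_{\tau_k-}\ge0$ since $\wt L$ is non-negative and non-decreasing. Also $y_k+(I-Q)z=\wt X_{\tau_k}\ge0$, so $z\in F(y_k)$. Theorem \ref{thm} gives $y_k\in C^*$ and $\ell(y_k)\le z$, which is the claim. Hence $\wt\tau\le\tau^*$ and, as $L$ moves only at the times $\tau_k$, $L\le\wt L$ on $[0,\wt\tau)$. Two solutions with this property bound each other, so they coincide.
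\end{proof}

\section{Elimination of a Coordinate}\label{sec:lemma}

The following lemma carries the whole argument. It places no condition on how $f_i$ depends on its own variable $z_i$, because elimination changes that dependence.

\begin{lemma}\label{lemma}
Let $f=(f_1,\dots,f_n):\R^n\to\R^n$ be an affine map such that
\begin{enumerate}[label=\textup{(\Alph*)},nosep]
\item $f_i$ is non-increasing in $z_j$ whenever $j\ne i$;
\item each combination $u^\top f$ with $u\ge0$ is non-negative at some point of $\R^n_+$.
\end{enumerate}
Then the set $F=\{z\ge0:f(z)\ge0\}$ has a least element $z^*$, and $z^*$ solves
\begin{equation}\label{eq:comp}
\min\big(z_i,f_i(z)\big)=0,\quad 1\le i\le n.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. If $f(0)\ge0$, which holds vacuously for $n=0$, take $z^*=0$. Otherwise relabel so that $f_n(0)<0$, and write $z=(w,z_n)$. By (B), $f_n$ is non-negative somewhere on $\R^n_+$, so some variable has a positive coefficient in $f_n$. By (A), that variable is $z_n$. Scaling $f_n$ by a positive constant affects neither the hypotheses nor the conclusion, so we may assume
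\[
f_n(z)=z_n-g(w),\quad\text{with $g$ affine and non-decreasing, and } g(0)>0.
\]
For $i<n$, let $-b_i\le0$ be the coefficient of $z_n$ in $f_i$, and substitute $g(w)$ for $z_n$:
\begin{equation}\label{eq:h}
h_i(w):=f_i\big(w,g(w)\big)=f_i(z)+b_if_n(z)\quad\text{for all }z=(w,z_n).
\end{equation}
The first expression shows that $h=(h_1,\dots,h_{n-1})$ satisfies (A). The second shows that a non-negative combination of the $h_i$ is a non-negative combination of the $f_i$, so $h$ satisfies (B). Let $w^*$ be the point that the induction hypothesis provides for $h$, and put $z^*=(w^*,g(w^*))$.

We have $f_i(z^*)=h_i(w^*)$ for $i<n$, and $f_n(z^*)=0<z_n^*$. So $z^*$ solves \eqref{eq:comp}, and in particular lies in $F$. For any $z=(w,z_n)\in F$, \eqref{eq:h} gives $h(w)\ge0$. Therefore $w\ge w^*$ and $z_n\ge g(w)\ge g(w^*)$, that is, $z\ge z^*$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

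It remains to recognize \eqref{eq:comp} as the reflection condition at time $\tau$, and (B) as the cone condition.

\begin{proof}
Let $f(z)=y+(I-Q)z$, and consider a candidate $L_\tau=L_{\tau-}+z$ with $z\in\R^n$. Equation \eqref{eq:ps} at time $\tau$ says that $X_\tau=f(z)$. The bracket in \eqref{eq:L} equals $X^i_s-L^i_s$, and the supremum over $s<\tau$ equals $L^i_{\tau-}\ge0$. So \eqref{eq:L} at time $\tau$ says that
\[
L^i_\tau=\max\big(L^i_{\tau-},\,L^i_\tau-X^i_\tau\big),\quad 1\le i\le n.
\]
Subtracting $L^i_\tau$, we find that $z$ gives an extension if and only if it solves \eqref{eq:comp}. Every such $z$ lies in $F(y)$, so (i) implies (ii).

If $z\in F(y)$ and $u\in C$, then $u^\top y\ge u^\top f(z)\ge0$. So (ii) implies (iii).

Finally, assume (iii). Condition (A) holds because $Q\ge0$. To check (B), let $u\ge0$. If $u\in C$, then $u^\top f(0)=u^\top y\ge0$. If $u\notin C$, then some variable $z_j$ has a positive coefficient in $u^\top f$, so $u^\top f$ is positive far along the positive $j$th axis. By Lemma \ref{lemma}, $F(y)$ has a least element $\ell(y)$, and it solves \eqref{eq:comp}. This gives (i). The jump of any extension lies in $F(y)$, and so is at least $\ell(y)$.
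\end{proof}

\section{Comparison with Other Approaches}\label{sec:compare}

The proof in \cite{BC25} starts from a lemma on increments of the Skorokhod map. It then minimizes $\|z\|_1$ over $F(y)$, shows that a minimizer gives an extension, decides feasibility by Farkas's lemma, and examines the faces of $F(y)$ for uniqueness and minimality.

\medskip

A shorter route, and the shortest earlier one we know, comes from viewing \eqref{eq:comp} as a linear complementarity problem whose matrix has non-positive off-diagonal entries (a Z-matrix). It has three steps. First, Farkas's lemma shows that $F(y)$ is non-empty. Second, $F(y)$ is closed, bounded below and stable under coordinatewise minima, so it has a least element. Third, that element solves \eqref{eq:comp}, since otherwise one of its coordinates could be lowered. For this theory see \cite{CV72,Tam74,Man76} and \cite[Section 3.11]{CPS92}. The last two steps can be replaced by a monotone iteration, as in \cite[Section 5]{BC25}. In particular, the content of Lemma \ref{lemma} is classical.

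\medskip

These arguments need a point of $F(y)$ before they can begin, so they leave the implication from (iii) to (ii) entirely to Farkas's lemma, which requires its own proof (see \cite{Dax97} for a discussion). One standard proof is Fourier--Motzkin elimination \cite{Kuh56}, which pairs every lower bound on a variable with every upper bound. Our induction is a degenerate case of that proof. Choosing a coordinate with $f_n(0)<0$ makes $z_n\ge0$ redundant, and by (A) the only other lower bound is $z_n\ge g(w)$. Elimination is therefore a plain substitution, and the system stays square. The same substitution gives minimality and \eqref{eq:comp}, so the second and third steps are no longer needed.

\medskip

The substitution itself is due to earlier authors. It is the pivot in Chandrasekaran's algorithm for Z-matrices \cite{Cha70} (see also \cite[Chapter 8]{Mur88}), which is the closest precedent for our proof. It also underlies Sonin's state elimination for optimal stopping \cite{Son99}. What we add is the arrangement of the proof around hypothesis (B), which passes to the smaller system at sight. Because the pivoted row is discarded, there is no tableau or inverse submatrix whose signs must be tracked, and no element of $C$ has to be reconstructed from a failed run.

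\section{Application to Reinsurance}

The proof also computes the minimal jump, in at most $n$ substitutions. We illustrate this with the two-firm model of \cite[Section 6]{BC25}, where $q_{12}=q_{21}=q\ge1$. If $y\ge0$, no support is needed. If $y_2<0$, then $g(z_1)=qz_1-y_2$, and removing the second firm leaves
\[
h_1(z_1)=y_1+qy_2+(1-q^2)z_1.
\]
The slope is non-positive, so supporting the first firm cannot improve its position. The agreement therefore survives exactly when $y_1+qy_2\ge0$, and then $\ell(y)=(0,-y_2)$. Combining this with the symmetric case $y_1<0$, we obtain
\[
C^*=\{y:y_1+qy_2\ge0,\ qy_1+y_2\ge0\},\qquad \ell(y)=\big((y_1)_-,(y_2)_-\big)\quad\text{for }y\in C^*.
\]
For $q=2$ and $y=(-1,6)$, this is the jump $(1,0)$ shown in \cite[Figure 1]{BC25}.

\end{document}
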